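# The Limits of Defending against Property Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained model can reveal how common a sensitive property is in its training data, and an adversary who poisons the data can make it reveal more. Chase, Ghosh and Mahloujifar, who introduced these poisoning attacks, noted that no general defense is known. We determine when such a defense exists and what it costs.

A hypothesis class can be learned accurately while hiding the frequency of *every* property if and only if its Littlestone dimension $d$ is finite. These are exactly the classes that are learnable with approximate differential privacy, but the cost is exponentially larger. To hold the adversary's advantage to $\rho$ on frequencies that differ by $\Delta$, the worst-case sample size is $\exp(\tilde\Theta(d\Delta/\rho))$, and the tolerable poisoning rate is $\exp(-\tilde\Theta(d\Delta/\rho))$. Halfspaces admit no such defense: in dimension $r$, every accurate learner reveals as much about some property as $\Omega(r)$ raw records do.

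If the defender knows the property in advance, resampling hides it on clean data. We show that poisoning defeats every defense in this setting too. For noiseless labels, VC dimension $d$ and error $\varepsilon$, the critical poisoning rate is $\Theta(\varepsilon/(d\Delta^2))$.

## I. Introduction

Organizations that train a model together agree to share a prediction rule. They have not agreed to share the composition of their data, such as the demographics of their customers or the mood of their email.

**Inference Attacks:** A property inference attack recovers this composition from the model [2, 3]. Chase, Ghosh and Mahloujifar [1] showed that poisoning strengthens such attacks. They proved that their attack succeeds when enough points have suitably uncertain labels and the learner is nearly Bayes-optimal on the poisoned distribution.

**Defenses:** That theorem leaves room for a defender, who may spend some accuracy on ignoring the poison, add noise, rebalance the data or collect more of it. The authors of [1] list defending against property inference as an open question. Later defenses protect a property chosen in advance, or address particular attacks or sources of leakage. We ask:

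> *Can a learner be accurate and still hide the composition of its training data? If so, how much data does it need, and how much poison can it withstand?*

**Attack Model:** As in [1], the adversary supplies at most a fraction $p$ of the training distribution and makes label-only queries to the model. It must decide whether a property has frequency $t_0$ or $t_1=t_0+\Delta$. The learner may be randomized, improper and computationally unbounded. It must come within $\varepsilon$ of the Bayes error on the clean distribution whenever a Bayes-optimal classifier lies in a given class $\mathcal H$.

**Main Contributions:**

- *Existence of a general defense.* Every property can be hidden if and only if $\mathcal H$ has finite Littlestone dimension (Theorem 3). Otherwise every accurate learner leaks at least one record's worth of information about some property, even without poisoning (Theorem 8).
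- *Its cost.* For Littlestone dimension $d$, advantage $\rho$ is achievable with $n$ samples at poisoning rate $p$, where $n$ and $1/p$ are $\exp(O(d\log(2d)\,\Delta/\rho))$ up to polynomial factors (Theorem 4). For some classes both must be $\exp(\Omega(d\Delta/\rho))$ (Theorem 11). For *every* class of VC dimension $d$ both must be $\exp(\Omega(\sqrt d))$, and this exponent is sharp (Theorem 13, Proposition 14).
- *The power of poisoning.* When the property is known to the defender and labels are noiseless, we give an attack and a defense that meet at the poisoning rate $\Theta(\varepsilon/(d\Delta^2))$ (Theorem 15). The attack works against all learners, makes at most $d$ queries and needs no shadow models.

The theorem of [1] requires $p=\Omega(\varepsilon/\Delta)$. In high dimension our attacks need far less poison than the error the learner is allowed to make. On the other hand, [1] treats a given distribution, whereas our attacks construct hard distributions. They rule out distribution-free guarantees and do not show that every dataset leaks.

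### A. Organization

Section II reviews earlier work and Section III defines the model. Section IV gives the general defense and Section V shows when none exists. Section VI proves that its cost is nearly optimal. Section VII attacks all VC classes and treats known properties. Section VIII concludes, and the appendix contains the omitted proofs.

## II. Related Work

Property inference was introduced by Ateniese et al. [2] and extended to neural networks by Ganju et al. [3]. The closest work to ours is [1]. SNAP [4] lowers its poisoning rate and running time by analyzing model confidences. Suri and Evans [5] measure leakage by an equivalent number of raw records, the unit we use in Theorem 8. These works do not give attacks that provably succeed against every accurate learner.

On the defense side, Suri et al. [6] find experimentally that resampling is effective when the property is known. Theorem 15 shows that resampling down to the minimum training set size is optimal up to constants. Hartmann et al. [7] identify finite training data as one source of leakage and demonstrate it for linear regression. Recent defenses fine-tune the model to protect a specified attribute [8, 9]. Attribute privacy [10] and summary statistic privacy [11] give guarantees for specified secrets in data release, and [11] also proves lower bounds on distortion. To our knowledge, no earlier work characterizes the classes that admit a general defense, bounds its cost from both sides, or determines the critical poisoning rate.

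Finite Littlestone dimension characterizes approximate differentially private learning [12, 13], where nearly linear sample size suffices [14]. Differential privacy concerns the change of one record. Our two worlds differ in a fraction $\Delta$ of all records, and the adversary knows none of the clean ones, so neither direction of that characterization applies directly.

We borrow several techniques. Random error thresholds come from replicable learning [16, 17]. The selection rule in Section IV adapts the ranks and witness sets of Moran and Yan [14] and the weighted selection of Dharangutte and Sanyal [15]. The use of Ramsey's theorem follows Alon et al. [12] and Livni and Moran [18]. Section VI uses the fact that expanders embed poorly in $\ell_1$ [19]. The attack of Section VII combines the loss test of [5] with a hidden permutation in the style of Boneh–Shaw fingerprinting [20].

## III. Threat Model

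**Notation.** The domain $\mathcal X$ is countable and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ is nonempty. We write $\mathsf{Risk}(h,D)=\Pr_{(x,y)\gets D}[h(x)\ne y]$, and $\mathsf{Bayes}(D)$ for its minimum over all functions. Total variation distance is denoted $\mathsf{TV}$.

The Littlestone dimension $\mathsf{Ldim}(\mathcal H)$ is the largest depth of a complete binary tree of points in which every root-to-leaf labeling is realized by $\mathcal H$. It is at least the VC dimension.

Fix $0<t_0<t_1<1$, and put $\Delta=t_1-t_0$ and $\kappa=\min(t_0,1-t_1)$. Unless stated otherwise, the positive constants $c,C$ and those in asymptotic notation depend only on $\kappa$.

**Definition 1 (Instance).** An instance consists of a property $f:\mathcal X\to\{0,1\}$ and distributions $D_+,D_-$ of labeled examples, supported on $f=1$ and $f=0$ respectively, such that some $h^*\in\mathcal H$ is Bayes-optimal for both. It is *noiseless* if $h^*$ has risk zero on both. We set $D_t=tD_++(1-t)D_-$.

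**Property Inference with Poisoning:** Let $L$ be a learner that takes $n$ examples. The game at poisoning rate $p$ is as follows.

> 1. Given the instance, the adversary chooses a rate $q\le p$ and a distribution $Q$ of labeled examples.
> 2. The challenger chooses a random bit $b$, the *world*, and draws $n$ independent examples from $P_b=(1-q)D_{t_b}+qQ$.
> 3. The learner receives the examples and returns $h:\mathcal X\to\{0,1\}$.
> 4. The adversary queries $h$ at finitely many points and outputs a bit $b'$.

This is the mixture form of the game that is used in the theoretical analysis of [1]. The adversary's *advantage* is $\Pr[b'=1\mid b=1]-\Pr[b'=1\mid b=0]$. Advantage $\rho$ means winning with probability $(1+\rho)/2$.

**Definition 2 (Accuracy and leakage).** Fix a rate $p$ and a family of instances. The learner is *$(\varepsilon,\delta)$-accurate* if for every instance in the family, every poison and each $b$,
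$$\Pr[\mathsf{Risk}(h,D_{t_b})\le\mathsf{Bayes}(D_{t_b})+\varepsilon]\ge1-\delta .$$
Its *leakage* is the supremum of the advantage over instances in the family and adversaries.

The learner may depend on $\mathcal H$, the family and all numerical parameters. Its leakage is at most the supremum of the distance between the laws of $h$ in the two worlds.

In [1], accuracy is measured on the poisoned distribution. On noiseless instances, excess risk $\varepsilon$ there implies clean risk at most $(\varepsilon+p)/(1-p)$. Our attacks therefore cover that notion as well.

**Theorem 3 (Characterization).** *The following are equivalent.*

1. *For all $\varepsilon,\delta,\rho>0$ there are a rate $p>0$ and a learner that is $(\varepsilon,\delta)$-accurate and has leakage at most $\rho$ at rate $p$, on all instances.*
2. *For some $\varepsilon<1/2$ and $\delta<1$, some learner is $(\varepsilon,\delta)$-accurate and has leakage below $(1-\delta)\Delta$ at rate $0$, on noiseless instances.*
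3. *$\mathsf{Ldim}(\mathcal H)$ is finite.*

Clearly (1) implies (2). Section IV shows that (3) implies (1), and Section V shows that (2) implies (3).

## IV. Defense for Littlestone Classes

**Theorem 4.** *Let $\mathsf{Ldim}(\mathcal H)\le d$ with $d\ge1$, let $\varepsilon,\delta,\rho\in(0,1)$, and put $\gamma_0=\varepsilon\Delta\,(2d)^{-Cd\Delta/\rho}$. If*
$$p\le\gamma_0/4\qquad\text{and}\qquad n\ge C\gamma_0^{-2}\big(d+\ln\tfrac1{\delta\rho}\big),$$
*then some learner is $(\varepsilon,\delta)$-accurate and has leakage at most $\rho$ at rate $p$, on all instances.*

### A. Defense Description

The excess risk of any function $h$ is
$$E_t(h)=\mathsf{Risk}(h,D_t)-\mathsf{Bayes}(D_t)=\sum_{x:\,h(x)\ne h^*(x)}|D_t(x,1)-D_t(x,0)|.\tag{1}$$
Each term is proportional to $t$ or to $1-t$. Hence $E_{t_0}$ and $E_{t_1}$ are within a factor $\Lambda=1+\Delta/\kappa$ of each other, whatever the property is.

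The defense hides this factor by choosing an error threshold at random on a logarithmic scale. It then needs to turn the set of hypotheses below the threshold into a model, in a way that changes little in total as the set grows.

**Mistake sequences.** Littlestone's algorithm [21] assigns to each finite sequence $\sigma$ of examples consistent with $\mathcal H$ a function $\mathsf{SOA}(\sigma)$ that agrees with $\sigma$. Call such a sequence a *mistake sequence* if each of its examples is mislabeled by $\mathsf{SOA}$ of the preceding ones. By [21], mistake sequences have length at most $d$.

**Closure.** By the $\epsilon$-net theorem [22], there is an integer $k=O(d)$ with the following property. For any set system of VC dimension at most $d$ and any distribution, some set of at most $k$ points of the support meets every set of probability above $1/2$. Take $k\ge d+1$. For nonempty $G\subseteq\mathcal H$, let $\overline G$ consist of the functions that agree, on each set of at most $k$ points, with some member of $G$.

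For each $g\in\overline{\mathcal H}$, fix a longest mistake sequence $\sigma_g$ that agrees with $g$. Then $g=\mathsf{SOA}(\sigma_g)$. Otherwise we could append a point of disagreement, and the longer sequence would still be consistent with $\mathcal H$ because $k\ge d+1$.

Say that $g'$ *covers* $g$ if $g\ne g'$ and $g$ agrees with $\sigma_{g'}$. By the same argument, this implies $|\sigma_g|>|\sigma_{g'}|$.

**Selection.** Go through $\overline G$ in order of increasing $|\sigma_g|$, and select each function that is not covered by a selected one. Let $S(G)$ be the selected set. No member of $S(G)$ covers another, and every other member of $\overline G$ is covered by a member of $S(G)$.

Give $g$ the weight $w(g)=(4k)^{-|\sigma_g|}$ and put $Z(G)=w(S(G))$. Let $\pi_G$ be the distribution on $S(G)$ proportional to $w$.

> **Algorithm 1: Hiding every property**
>
> Set $K=\lceil 8\ln(2(4k)^d)/\rho\rceil$ and $\tau_j=\frac\varepsilon2\Lambda^{4(j-K)-1}$ for $0\le j\le K$.
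>
> 1. For $h\in\mathcal H$, let $\hat E(h)$ be its empirical risk minus the least empirical risk in $\mathcal H$.
> 2. Choose $j$ uniformly from $\{0,\dots,K-1\}$, and set $\hat G_j=\{h\in\mathcal H:\hat E(h)\le\Lambda^2\tau_j\}$.
> 3. Return a function drawn from $\pi_{\hat G_j}$.

### B. Evaluating the defense

Write $E=E_{t_0}$. The next two claims are proved in the appendix.

**Claim 5.** *If $E(h)\le\tau$ for all $h\in G$, then $E(g)\le2\tau$ for all $g\in\overline G$.*

**Claim 6.** *For nonempty $G\subseteq G'\subseteq\mathcal H$,*
$$(4k)^{-d}\le Z(G)\le Z(G')\le2\qquad\text{and}\qquad\mathsf{TV}(\pi_G,\pi_{G'})\le2\ln\frac{Z(G')}{Z(G)}.$$

**Putting it together.** Let $\gamma=(\Lambda-1)\tau_0$. Since $\Lambda^{4K+1}\le e^{5K\Delta/\kappa}$, we have $\gamma\ge\gamma_0$ for a suitable $C$.

Poisoning changes each risk by at most $\gamma/4$. By uniform convergence, sampling changes all risks in $\mathcal H$ by at most $\gamma/4$, except with probability $\min(\delta,\rho/4)$. Outside this event, $|\hat E-E_{t_b}|\le\gamma$ on $\mathcal H$.

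Let $G_j=\{h\in\mathcal H:E(h)\le\tau_j\}$. These sets contain $h^*$ and depend on neither the world nor the poison. If $E(h)\le\tau_j$, then $\hat E(h)\le\Lambda\tau_j+\gamma\le\Lambda^2\tau_j$. If $\hat E(h)\le\Lambda^2\tau_j$, then $E(h)\le\Lambda(\Lambda^2\tau_j+\gamma)\le\tau_{j+1}$. Thus
$$G_j\subseteq\hat G_j\subseteq G_{j+1}.$$

By Claim 5, the output has excess risk at most $2\Lambda\tau_K=\varepsilon$ in either world. By Claim 6,
$$\frac1K\sum_{j<K}\mathsf{TV}(\pi_{G_j},\pi_{\hat G_j})\le\frac2K\sum_{j<K}\ln\frac{Z(G_{j+1})}{Z(G_j)}\le\frac2K\ln\big(2(4k)^d\big)\le\frac\rho4 .$$
So in both worlds the law of the output is within $\rho/2$ of $\frac1K\sum_{j<K}\pi_{G_j}$. This proves Theorem 4. ∎

## V. Attack against Classes of Infinite Littlestone Dimension

**Definition 7.** The class $\mathcal H$ *has $r$ independent thresholds* if for every $N$ there are points $x_{a,j}$, with $a\in[r]$ and $j\in[N]$, such that the following holds. For every $\theta\in\{0,\dots,N\}^r$, some $h\in\mathcal H$ satisfies $h(x_{a,j})=\mathbf 1[j>\theta_a]$ for all $a,j$.

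**Theorem 8.** *Suppose $\mathcal H$ has $r$ independent thresholds. Let $\varepsilon<1/2$ and $s=r-\lfloor2\varepsilon r\rfloor$. At rate $0$ on noiseless instances, every $(\varepsilon,\delta)$-accurate learner, with any sample size, has leakage at least*
$$(1-\delta)\cdot\mathsf{TV}\big(\mathrm{Bin}(s,t_0),\mathrm{Bin}(s,t_1)\big).$$

By a theorem of Shelah and Hodges (see [12]), every class of infinite Littlestone dimension satisfies Definition 7 with $r=1$. Then $s=1$ and the bound is $(1-\delta)\Delta$. This completes the proof of Theorem 3.

**Remark 9 (Halfspaces).** Halfspaces on $\mathbb Q^r$ have $r$ independent thresholds: take $x_{a,j}=je_a$ and $h(x)=\mathbf 1[\sum_ax_a/(\theta_a+\frac12)\ge1]$. Every accurate learner thus has leakage at least $(1-\delta)(1-2e^{-(1-2\varepsilon)r\Delta^2/2})$. For fixed $\varepsilon$ and $\delta$, a learner can discard all but $O(r)$ records, so the unavoidable leakage is that of $\Theta(r)$ records.

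### A. Attack Description

We find a set of points on which the learner's statistics depend only on order. On this set the local average of the model can jump only near a training point, and accuracy forces it to jump. The adversary locates the jumps and reads off the property there.

Fix the learner and $n$. Choose $\zeta>0$ so small that
$$\frac{\lfloor2\varepsilon r\rfloor+1}{r}\cdot\frac{1-(3n+1)\zeta}{2}>\varepsilon.\tag{2}$$
Let $M$ be a large even integer, and put $W=2rM^2$ and $R=W^3$. In this section $o(1)$ refers to $M\to\infty$.

**Layout.** Split a set $I\subseteq[N]$ of $WR$ indices, in increasing order, into $r$ *blocks*. Split each block into $M$ consecutive *pairs of cells*, and each cell into $M$ consecutive *windows* of $R$ indices. An index $j$ in block $a$ stands for the point $x_{a,j}$.

Given a sample, call two windows of a block *linked* if no sample point lies in or between them.

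**Claim 10.** *For large enough $N$, the set $I$ can be chosen so that the following holds for every labeled sample of $n$ distinct points of the layout. With probability at least $1-4/(W\zeta^2)$ over the learner's coins, the averages of $h$ on every two linked windows differ by at most $\zeta$.*

**The instance.** In each block, label the first $M/2$ pairs $0$ and the others $1$. Independently in each pair, choose one cell at random and set $f=1$ on it. Set $f=0$ elsewhere. Let $D_+$ and $D_-$ be uniform on the cells with $f=1$ and $f=0$, respectively.

**Guessing the fraction.** The adversary queries the whole layout. It *flags* a cell if the averages of $h$ on two of its windows differ by more than $\zeta$. If at least $s$ cells are flagged, it reads $f$ on the first $s$ of them and applies the optimal test between $\mathrm{Ber}(t_0)^s$ and $\mathrm{Ber}(t_1)^s$. Otherwise it outputs $0$.

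### B. Evaluating the attack

**The sample hides the property.** The $i$th example can be drawn by choosing a uniform pair, a uniform position within a cell, and a bit $F_i\sim\mathrm{Ber}(t_b)$. We then take that position in the cell of the pair on which $f=F_i$.

Let $\mathcal E_0$ be the event that the $n$ pairs are distinct and no position lies in the first or last window of its cell. It has probability $1-o(1)$. Given $\mathcal E_0$, and averaging over $f$, the chosen cells are uniform in their pairs and independent of $F=(F_1,\dots,F_n)$. So the sample and $h$ are jointly independent of $F$, and their law is the same in both worlds.

**The model reveals sample cells.** Let $\mathcal E_1$ be the event in Claim 10, and assume $\mathcal E_0\cap\mathcal E_1$. Every flagged cell contains a sample point, since otherwise all its windows are linked.

Consider a block with no flagged cell. At most $n$ of its windows contain sample points, and they separate at most $n+1$ runs of linked windows. Each occupied window lies in the same cell as both of its neighbors, so its average is within $\zeta$ of theirs. All window averages in the block are therefore within $(3n+1)\zeta$ of each other.

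The distribution is uniform within each window, and half of the block's mass has each label. So the error on this block is at least $(1-(3n+1)\zeta)/2$. By (2), a model with risk at most $\varepsilon$ has flagged cells in at least $s$ blocks.

**Putting it together.** Consider the event that $\mathcal E_0\cap\mathcal E_1$ holds and at least $s$ cells are flagged. It has the same probability in both worlds, and this probability is at least $1-\delta-o(1)$. On this event the adversary reads $s$ distinct coordinates of $F$, chosen independently of $F$. Off this event it outputs $0$, except with probability $o(1)$.

Its advantage, averaged over $f$, is thus at least the claimed bound minus $o(1)$. Some $f$ attains the average. Letting $M\to\infty$ proves Theorem 8. ∎

## VI. The Cost of a General Defense

The exponent in Theorem 4 is optimal in $d$, $\Delta$ and $\rho$, up to the factor $\log d$.

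**Theorem 11.** *There is an absolute constant $c>0$ such that for all large $d$, some class with $|\mathcal H|\le2^d$, and hence $\mathsf{Ldim}(\mathcal H)\le d$, has the following property. Let $0<\rho\le c\Delta$. If a learner is $(0.1,0.1)$-accurate and has leakage at most $\rho$ at rate $p$ on noiseless instances, then*
$$\min(n,1/p)\ge e^{cd\Delta/\rho}.$$

### A. Attack Description

We attach a learning problem to each vertex of an expander. Hiding forces the learner's output laws at adjacent vertices to be close. Expansion then forces them to be close at typical pairs of vertices, which contradicts accuracy.

Take a 3-regular graph on a set $V$ of $N=2^d$ vertices in which every set $A$ with $|A|\le N/2$ has $\Omega(|A|)$ outgoing edges [23]. There is an absolute constant $C_0\ge1$ such that any distributions $(\mu_v)_{v\in V}$ on a finite set satisfy
$$\mathop{\mathbf E}_{v,v'\in V}\mathsf{TV}(\mu_v,\mu_{v'})\le C_0\mathop{\mathbf E}_{vv'\text{ an edge}}\mathsf{TV}(\mu_v,\mu_{v'}).\tag{3}$$
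Indeed, expansion gives this inequality for $|\mathbf 1_A(v)-\mathbf 1_A(v')|$. Integrate over the level sets of $v\mapsto\mu_v(z)$ and sum over $z$.

**The class.** Let $\mathcal X=V\times V\times\mathbb N$ and $\mathcal H=\{h_v:v\in V\}$, where
$$h_v(u,u',i)=\mathbf 1[\mathrm{dist}(u,v)<\mathrm{dist}(u',v)].$$
The *tag* $i$ is irrelevant to the label and will carry the property.

Given a distribution $P$ of labeled pairs $(u,u')$, give each example an independent uniform tag in $[M]$, where $M$ is even. Let $\mu(P)$ be the law of the learner's output restricted to $V\times V\times[M]$. Risks are also computed with uniform tags, and $o(1)$ refers to $M\to\infty$.

**The distributions.** Put
$$c_0=\frac1{100C_0},\qquad\beta=\frac{c_0\Delta}{9\rho},\qquad\ell=\lfloor d/10\rfloor,\qquad q=N^2e^{-\beta\ell}.$$
For small $c$ and large $d$ we have $\beta\ge100$ and $q\le e^{-\beta d/20}$.

For a vertex $u$, define $R_u$ as follows. Choose $u'$ uniformly among the vertices at distance more than $2\ell+2$ from $u$. Output $((u,u'),1)$ or $((u',u),0)$ with equal probability.

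Let $a_v(u)=e^{-\beta\,\mathrm{dist}(u,v)}\mathbf 1[\mathrm{dist}(u,v)\le\ell]$. Its sum over $u$ lies in $[1,1.001]$. Let $\bar a_v$ be its normalization, let $U$ be uniform on all $2N^2$ labeled pairs, and set
$$P_v=(1-2q)\sum_u\bar a_v(u)R_u+2qU.$$

### B. Evaluating the attack

**Claim 12.** *Let $D,D'$ be distributions of pairs labeled by the same $h_v$, with $e^{-2\beta}D\le D'\le e^{2\beta}D$. Let $q'\le p$, let $Q$ be any distribution of labeled pairs, and put $P=(1-q')D+q'Q$ and $P'=(1-q')D'+q'Q$. Then*
$$\mathsf{TV}(\mu(P),\mu(P'))\le c_0+o(1)\qquad\text{and}\qquad\mathop{\mathbf E}_{h\sim\mu(P)}\mathsf{Risk}(h,D)\le0.2+o(1).$$

**Adjacent vertices.** Let $v'$ be equal or adjacent to $v$. Every $u$ with $a_{v'}(u)>0$ is within distance $\ell+1$ of $v$, so $h_v$ labels $R_u$ correctly. Therefore
$$P_{v'}=(1-q)D_{v,v'}+qQ_v,$$
where $D_{v,v'}$ is labeled by $h_v$ and $Q_v$ is uniform on the labeled pairs that contradict $h_v$.

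Each labeled pair lies in the support of at most one $R_u$, and it receives mass $e^{-\beta\ell}$ from $2qU$. Moreover $\bar a_v(u)\le2e^\beta\bar a_{v'}(u)+e^{-\beta\ell}$, and the same holds with $v$ and $v'$ exchanged. So $D_{v,v}$ and $D_{v,v'}$ are pointwise within a factor $2e^\beta\le e^{2\beta}$.

**Putting it together.** Suppose that $q\le p$ or $nq\le c_0$. In the first case, apply Claim 12 with the poison $(q,Q_v)$. In the second, apply it with $q'=0$, noting that removing $Q_v$ changes the law of the sample by at most $nq$.

In both cases, every edge has $\mathsf{TV}(\mu(P_v),\mu(P_{v'}))\le3c_0+o(1)$. Also, $h\sim\mu(P_v)$ has expected risk at most $0.21+o(1)$ on $D_{v,v}$.

Define $R_v^*$ like $R_v$, but with $u'$ uniform on all of $V$. A ball of radius $2\ell+2$ has $O(N^{1/5})$ vertices, so $\mathsf{TV}(D_{v,v},R^*_v)\le0.01$ for large $d$. By (3),
$$\mathop{\mathbf E}_{v,v'\in V}\ \mathop{\mathbf E}_{h\sim\mu(P_{v'})}\mathsf{Risk}(h,R_v^*)\le0.22+0.03+o(1).$$
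But the average of $R_v^*$ over $v$ is $U$, on which every function has risk $1/2$. This is a contradiction. Hence $p<q$ and $n>c_0/q$, which proves Theorem 11. ∎

## VII. A Concrete Attack against Every VC Class

Theorem 11 concerns one class, and the attack of Theorem 8 depends on the learner. We now give an explicit attack that applies to every class and all learners at once.

**Theorem 13 (Unknown property).** *Suppose $\mathcal H$ shatters $d$ points and $0<\varepsilon\le\kappa\Delta/8$. Let $N=\min(n,1/p)$. At rate $p$ on noiseless instances, every $(\varepsilon,\delta)$-accurate learner has leakage at least*
$$1-\delta-4\exp\big(-cd/\ln^2(2N)\big),$$
*where $c>0$ depends only on $t_0$ and $t_1$.*

So without poison, a learner with $e^{o(\sqrt d)}$ examples has leakage at least $1-\delta-o(1)$. With unlimited data, a poisoning rate of $e^{-o(\sqrt d)}$ has the same effect. The exponent $\sqrt d$ cannot be improved in a statement about all classes.

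**Proposition 14.** *For the class of all functions on $d$ points, Theorem 4 holds with $\gamma_0=(\varepsilon/d)e^{-C\sqrt d/\rho}$.*

The same attack shows how much poison defeats a defender who knows the property.

**Theorem 15 (Known property).** *Let $\mathcal H$ have VC dimension $d\ge1$. Fix any nonconstant $f$, and consider the noiseless instances with property $f$. Let $0<\varepsilon\le\kappa/16$.*

1. *If $p\le\varepsilon$, every $(\varepsilon,\delta)$-accurate learner, with any sample size, has leakage at least*
$$1-\delta-4\exp(-c\Delta^2pd/\varepsilon).$$
2. *Let $m=\lceil C(d+\ln(1/\delta))/\varepsilon\rceil$. If $p\le c\varepsilon$ and $n\ge Cm$, some $(\varepsilon,\delta)$-accurate learner has leakage at most*
$$\sqrt{1-\exp(-C\Delta^2pm)}+4e^{-cn}.$$

Fix $\delta\le1/4$ and suppose $d\Delta^2\ge C$. The largest rate at which an accurate learner can keep its leakage below $1/2$ is then $\Theta(\varepsilon/(d\Delta^2))$. At $p=0$ the leakage can be exponentially small in $n$, so here the unavoidable leakage is caused by the poison.

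### A. Attack Description

We arrange points in two ladders whose rungs have geometrically decreasing masses. The ladders line up in world $1$ and are offset by one rung in world $0$. The learner cannot tell rungs of equal mass apart, so it is about equally accurate on them. In world $0$, the accuracy differences telescope to the gap between the top rung, which must be learned, and the bottom rung, which cannot be learned.

Take a finite set $\mathcal Z$ and two further points $x_+,x_-$, the *anchors*. Suppose $\mathcal H$ realizes all labelings of $\mathcal Z$ with fixed labels on the anchors. Choose independently:

- uniformly random labels $h^*(x)$ for $x\in\mathcal Z$;
- a uniformly random partition of $\mathcal Z$ into *rungs* $A_1,\dots,A_K,B_0,\dots,B_K$, where the rungs with index $j$ have a prescribed size $m_j\ge1$;
- noise masses $\xi_{x,y}$, independent and uniform on $[0,\omega]$, for $x\in\mathcal Z$ and $y\in\{0,1\}$.

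A *ladder* is a noiseless instance together with a poison, built from these choices, that satisfies four conditions.

1. For $x\in\mathcal Z$, $P_b(x,y)=w_b(x)\mathbf 1[y=h^*(x)]+\xi_{x,y}$, where $w_b(x)$ depends only on $b$ and the name of the rung of $x$. All other mass is on the correctly labeled anchors, and the mass of $x_-$ depends only on $b$.
2. $w_1(A_j)=w_1(B_j)$ and $w_0(A_j)=w_0(B_{j-1})$ for $1\le j\le K$, where $w_b$ of a rung means its value at each point.
3. Each point of $B_0$ has mass $8\varepsilon/m_0$ under $D_{t_0}$.
4. $w_0(B_K)\le\max(\omega,1/n)/100$.

> **Algorithm 2: Guessing the world**
>
> 1. Query $h$ on $\mathcal Z$. Let $\mathsf{acc}(A)$ be the fraction of a set $A$ on which $h=h^*$.
> 2. Compute $T=\sum_{j=1}^K\big(\mathsf{acc}(A_j)-\mathsf{acc}(B_j)\big)$.
> 3. Output $0$ if $T\ge1/8$, and $1$ otherwise.

### B. Evaluating the attack

**Lemma 16.** *Let $\Gamma=\sum_{j=0}^K1/m_j$. Against any $(\varepsilon,\delta)$-accurate learner, the advantage of Algorithm 2, averaged over the ladder, is at least $1-\delta-4e^{-1/(256\Gamma)}$.*

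It remains to build ladders with small $\Gamma$. In both constructions the poison has rate $p$. Unassigned mass of $D_+$ and of $Q$ goes to $x_+$, and unassigned mass of $D_-$ goes to $x_-$. We put $u=8\varepsilon/(t_0m_0)$ and give each point of $B_j$ mass $u\lambda^{-j}$ under $D_+$, for a ratio $\lambda>1$ specified below. This ensures condition 3.

**Proof of Theorem 13.** Let $\lambda=\frac{t_1(1-t_0)}{t_0(1-t_1)}$. Let $K$ be the least positive integer with $\lambda^K\ge400(2K+1)N$, so that $K=O(\ln(2N))$. Give every rung size $\lfloor(d-2)/(2K+1)\rfloor$. If this is less than $1$, the theorem is vacuous for small $c$. Otherwise $\Gamma=O(K^2/d)$.

Take $\mathcal Z$ and the anchors from the shattered set. Let $f=1$ exactly on $x_+$ and the rungs $B_j$. Give each point of $A_j$ mass $\frac{t_1}{1-t_1}u\lambda^{-j}$ under $D_-$. Since $\lambda-1=\Delta/(t_0(1-t_1))$, the total masses assigned under $D_+$ and $D_-$ are each at most $8\varepsilon/(\kappa\Delta)\le1$.

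The measure $pQ$ carries the noise, with $\omega=p/(4|\mathcal Z|)$. Condition 1 holds by construction, condition 2 by the choice of $\lambda$, and condition 4 by the choice of $K$. Apply Lemma 16. ∎

**Proof of Theorem 15(1).** Here the adversary builds the rungs $A_j$ out of poison. Let $\nu=pd/\varepsilon\le d$. We may assume that $\Delta^2\nu$ exceeds a large constant, since otherwise the bound is vacuous.

*Selecting points.* After replacing $f$ by $1-f$ and exchanging the worlds if necessary, at least half of a shattered set of size $d$ has $f=1$. Choose disjoint subsets $S_0,S_1$ of this half, each of size $\lfloor d/4\rfloor$, and any $x_-$ with $f(x_-)=0$.

If the hypotheses with $h(x_-)=0$ do not shatter $S_0$, then some labeling of $S_0$ forces $h(x_-)=1$. In that case the hypotheses with $h(x_-)=1$ shatter $S_1$. Either way, after reserving one point as $x_+$, we have $d'=\lfloor d/4\rfloor-1$ points available for $\mathcal Z$.

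*Selecting the poison.* Let $\lambda=t_1/t_0$, $\omega=p/(4d)$ and $m_0=\lfloor d'/2\rfloor$. For $j\ge1$ let $m_j=\lceil c_1\Delta\nu\lambda^{j/2}\rceil$, where $c_1$ is a small constant. By our assumption $c_1\Delta\nu\ge1$, so rounding at most doubles these sizes.

Let $K$ be the least integer with $\lambda^K\ge3200\varepsilon d/(pm_0)$. This gives condition 4, and $\lambda^K=O(\varepsilon/p)$. The measure $pQ$ carries the noise, and it also puts mass $(1-p)t_1u\lambda^{-j}$ on $(x,h^*(x))$ for each $x\in A_j$. This gives conditions 1 and 2.

*Checking the budgets.* Since $\ln\lambda=\Theta(\Delta)$, summing geometric series gives
$$\sum_{j=1}^Km_j=O\big(c_1\nu\sqrt{\varepsilon/p}\big)=O(c_1d),\qquad\sum_{j=1}^Km_ju\lambda^{-j}=O(c_1\nu\varepsilon/d)=O(c_1p).$$
For small $c_1$, the rungs fit in $d'$ points and the second sum is at most $p/2$. The noise has total mass at most $p/2$, so the poison is within budget. The mass assigned under $D_+$ is at most $8\varepsilon/t_0+p/2\le1$.

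Finally, $\Gamma=O(1/d+1/(\Delta^2\nu))=O(1/(\Delta^2\nu))$. Apply Lemma 16. ∎

### C. The matching defense

**Proof of Theorem 15(2).** The learner flips $m$ fair coins. For each coin it takes the next unused example whose value of $f$ equals the coin. It trains the agnostic learner of [25] on these $m$ examples, and returns a fixed function if it runs out. Each value of $f$ has probability at least $\kappa/2$, so it runs out with probability at most $2e^{-cn}\le\delta/2$.

Up to this event, we may treat the data as an infinite stream. The $m$ examples are then independent. Each is drawn from the even mixture of
$$(1-\eta_b^+)D_++\eta_b^+Q_+\qquad\text{and}\qquad(1-\eta_b^-)D_-+\eta_b^-Q_-.$$
Here $Q_+$ is $Q$ conditioned on $f=1$, and $\eta_b^+=a/(a+(1-q)t_b)$ with $a=qQ(f=1)$. The minus side is analogous. Thus $\eta_b^\pm=O(p)$ and $|\eta_0^\pm-\eta_1^\pm|\le\eta_0^\pm\Delta/\kappa$.

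*Leakage.* The $\chi^2$-divergence of $\mathrm{Ber}(\eta_1^\pm)$ from $\mathrm{Ber}(\eta_0^\pm)$ is $O(p\Delta^2)$. Hence the laws of one example in the two worlds have Hellinger affinity $1-O(p\Delta^2)$, and the laws of $m$ examples have affinity $\alpha\ge e^{-O(mp\Delta^2)}$. The bound follows from $\mathsf{TV}\le\sqrt{1-\alpha^2}$.

*Accuracy.* By [25, Theorem 1], with probability $1-\delta/2$ the risk on the mixture is $O(\mathsf{opt}+(d+\ln(1/\delta))/m)$, where $\mathsf{opt}$ is the least risk in $\mathcal H$. Here $\mathsf{opt}=O(p)$. The mixture is pointwise at least $D_{t_b}/4$, so the clean risk is at most $\varepsilon$ for suitable constants. ∎

## VIII. Conclusion and Future Work

A general defense against property inference exists exactly for the classes of finite Littlestone dimension. Even for those classes it needs exponentially many examples and tolerates only exponentially little poison. Knowing the property in advance makes defense cheap, but only up to a poisoning rate that shrinks linearly with the VC dimension.

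Three questions remain. The exponents in Theorems 4 and 11 differ by a factor of $\log d$. Theorem 15(2) assumes noiseless labels, and the critical rate may be smaller with label noise. Finally, we do not know whether the number of independent thresholds determines the unavoidable leakage of every VC class.

## Appendix: Omitted Proofs

**Proof of Claim 5.** Suppose $E(g)>2\tau$. Normalize the terms of (1) to obtain a distribution on $\{x:g(x)\ne h^*(x)\}$. For each $h\in G$, the set $\{x:h(x)=h^*(x)\}$ has probability above $1/2$ under this distribution. These sets have VC dimension at most $d$, so some set of at most $k$ points of the support meets all of them. No member of $G$ agrees with $g$ on all of these points. Hence $g\notin\overline G$. ∎

**Proof of Claim 6.** Let $S=S(G)$.

*Step 1: for every function $g_0$ there is a set $A$ of at most $k$ points such that every $g\in S\setminus\{g_0\}$ disagrees with $g_0$ somewhere on $A$.* There are three cases.

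- If $g_0\notin\overline G$, take a set $A$ on which no member of $G$ agrees with $g_0$. Then no member of $\overline G$ does either.
- If $g_0\in S$, take the points of $\sigma_{g_0}$. This works because $g_0$ covers no member of $S$.
- Otherwise some $g'\in S$ covers $g_0$. Take the points of $\sigma_{g'}$ and one point at which $g'\ne g_0$. The function $g_0$ agrees with $\sigma_{g'}$, and no member of $S\setminus\{g'\}$ does.

*Step 2: for every mistake sequence $\sigma$,*
$$w\big(\{g\in S:g\text{ agrees with }\sigma,\ g\ne\mathsf{SOA}(\sigma)\}\big)\le\tfrac12(4k)^{-|\sigma|}.\tag{4}$$
If $\mathsf{SOA}(\sigma)$ is in $S$, its weight is at most $(4k)^{-|\sigma|}$, since it agrees with $\sigma$. So (4) implies that all members of $S$ agreeing with $\sigma$ weigh at most $2(4k)^{-|\sigma|}$ in total.

We prove (4) by downward induction on $|\sigma|$. Apply Step 1 to $g_0=\mathsf{SOA}(\sigma)$. Each $g$ counted in (4) agrees with $\sigma$ extended by $(x,1-g_0(x))$, for some $x\in A$. This extension has at most $k$ points and $g\in\overline{\mathcal H}$, so the extension is consistent with $\mathcal H$ and is a mistake sequence. If $|\sigma|=d$, there is therefore no such $g$. Otherwise induction bounds the total weight by $k\cdot2(4k)^{-|\sigma|-1}$, which is (4).

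Taking $\sigma$ empty gives $Z(G)\le2$. Since $S$ is nonempty, $Z(G)\ge(4k)^{-d}$.

*Step 3: comparing $G$ and $G'$.* Let $S'=S(G')$. Each $g\in S\setminus S'$ lies in $\overline{G'}$, so it is covered by some $g'\in S'$. This $g'$ is not in $S$, because members of $S$ do not cover each other. By (4) with $\sigma=\sigma_{g'}$, the members of $S$ covered by $g'$ weigh at most $w(g')/2$. Therefore $w(S\setminus S')\le w(S'\setminus S)/2$, and
$$Z(G')-Z(G)\ge w(S'\setminus S)/2\ge0.$$
In particular $\pi_{G'}\le\pi_G$ on $S$. Hence
$$\mathsf{TV}(\pi_G,\pi_{G'})=\frac{w(S'\setminus S)}{Z(G')}\le2\Big(1-\frac{Z(G)}{Z(G')}\Big)\le2\ln\frac{Z(G')}{Z(G)}.\qquad∎$$

**Proof of Claim 10.** A *pattern* consists of a permutation of $[n+2]$, block names $a_1,\dots,a_{n+2}\in[r]$ and labels $y_1,\dots,y_n$. Given an $(n+2)$-subset of $[N]$, sort it and apply the permutation to obtain $j_1,\dots,j_{n+2}$. Train on $(x_{a_i,j_i},y_i)_{i\le n}$ and record the probability that
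$$h(x_{a_{n+1},j_{n+1}})=h(x_{a_{n+2},j_{n+2}})=1,$$
rounded down to a multiple of $1/R$.

Color the subset by its records over all patterns. The number of colors does not depend on $N$. By Ramsey's theorem, for large $N$ there is a set $I$ of size $WR$ whose $(n+2)$-subsets all have the same color.

Fix a sample and two distinct linked windows. All pairs of distinct points in their union have the same position relative to the sample. So for some $\alpha\ge0$, all such pairs satisfy $\mathbf E[h(x)h(x')]\in[\alpha,\alpha+1/R]$. If $Y,Y'$ are the two window averages, then
$$\mathbf E(Y-Y')^2\le\frac{2R+2R(R-1)(\alpha+1/R)-2R^2\alpha}{R^2}\le\frac4R.$$
Markov's inequality and a union bound over at most $W^2$ pairs of windows give failure probability at most $4W^2/(R\zeta^2)=4/(W\zeta^2)$. ∎

**Proof of Claim 12.** Suppose first that $|D'-D|\le\Delta D$ pointwise. Then
$$U_+=D+\frac{1-t_0}{\Delta}(D'-D)\qquad\text{and}\qquad U_-=D-\frac{t_0}{\Delta}(D'-D)$$
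are distributions. The mixture $tU_++(1-t)U_-$ equals $D$ at $t=t_0$ and $D'$ at $t=t_1$.

Let $f$ indicate that the tag lies in a uniformly random half of $[M]$. Let $D_+$ be $U_+$ with a uniform tag from this half, and let $D_-$ be $U_-$ with a uniform tag from the other half. Give the poison uniform tags in $[M]$. This is a noiseless instance. The adversary can query all of $V\times V\times[M]$, so for each $f$ the restricted output laws in the two worlds are within $\rho$.

Now average over $f$ and condition on the labeled pairs in the sample. The law of the tags is invariant under permutations of $[M]$, and the tags are distinct with probability at least $1-n^2/M$. They are therefore within $o(1)$ of independent uniform tags. By convexity, $\mathsf{TV}(\mu(P),\mu(P'))\le\rho+o(1)$.

In general, let $J=\lceil8\beta/\Delta\rceil\le9\beta/\Delta$. Interpolate through the distributions proportional to $D^{1-i/J}(D')^{i/J}$, for $0\le i\le J$. Consecutive ones are within a factor $e^{4\beta/J}\le e^{\Delta/2}$, so the first case applies to them. The total distance is at most $J\rho+o(1)\le c_0+o(1)$.

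For accuracy, let $f$ indicate that the tag is at most $\lfloor t_0M\rfloor$. Let $D_+$ and $D_-$ both be $D$, with uniform tags from their respective parts of $[M]$. Then $D_{t_0}$ is within $1/M$ of $D$ with uniform tags. The expected risk is thus at most $0.1+0.1+o(1)$. ∎

**Proof of Proposition 14.** Let $K=C'\sqrt d/\rho$ for a large constant $C'$, and let $\gamma=\varepsilon e^{-K}/(2d)$. Then $\gamma\ge\gamma_0$ for a suitable $C$. Put $z_t(x)=D_t(x,1)-D_t(x,0)$. Except with probability $\min(\delta,\rho/4)$, its empirical version satisfies $|\hat z(x)-z_{t_b}(x)|\le\gamma$ for all $x$.

Let $\phi(z)$ be $\frac\pi4\big(1+\operatorname{arsinh}(z/\gamma)/K\big)$, clipped to $[0,\pi/2]$. Independently for each $x$, set $h(x)=1$ with probability $\sin^2\phi(\hat z(x))$. Every point with $|z_{t_b}(x)|\ge2\gamma e^K$ receives its Bayes label. By (1), the excess risk is at most $2d\gamma e^K=\varepsilon$.

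The function $\operatorname{arsinh}$ is 1-Lipschitz, and scaling its argument by a factor in $[1/\Lambda,\Lambda]$ changes it by at most $\ln\Lambda$. Hence $|\phi(\hat z(x))-\phi(z_{t_0}(x))|=O(1/K)$.

The Hellinger affinity of $\mathrm{Ber}(\sin^2\phi)$ and $\mathrm{Ber}(\sin^2\phi')$ is $\cos(\phi-\phi')$. So, given a good sample, the output law is within
$$\sqrt{1-\prod_x\cos^2\big(\phi(\hat z(x))-\phi(z_{t_0}(x))\big)}=O(\sqrt d/K)\le\rho/4$$
of the product law defined by $z_{t_0}$. That law does not depend on the world, so the leakage is at most $\rho$. ∎

**Proof of Lemma 16.** Write $\eta=e^{-1/(256\Gamma)}$.

*Matched rungs.* In world $b$, match the rungs as in condition 2. Condition on the labels, the noise, the unmatched rung and the union of each matched pair. By condition 1, this determines $P_b$. The splits of the unions therefore remain independent and uniform after we also condition on $h$.

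Suppose a union is split uniformly into sets $A,B$ of sizes $m\le m'$. Then
$$\mathsf{acc}(A)-\mathsf{acc}(B)=\frac{m+m'}{m'}\big(\mathsf{acc}(A)-\mathsf{acc}(A\cup B)\big).$$
By Hoeffding's bound for sampling without replacement [24], this difference has moment generating function at most $e^{s^2/(2m)}$ at every real $s$. The sum $T_b$ of the differences over all matched pairs thus satisfies $\mathbf Ee^{sT_b}\le e^{s^2\Gamma}$. So each of the events $T_b\ge1/8$ and $T_b\le-1/8$ has probability at most $\eta$.

In world $1$ we have $T=T_1$, and the algorithm errs with probability at most $\eta$. In world $0$,
$$T=T_0+\mathsf{acc}(B_0)-\mathsf{acc}(B_K).$$

*The top rung.* By condition 3 and accuracy, $\mathsf{acc}(B_0)\ge7/8$ with probability at least $1-\delta$.

*The bottom rung.* Fix the partition, and the labels and noise outside $B_K$. Put $w=w_0(B_K)$ and $m=m_K$. Condition 4 leaves two cases.

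- Suppose $w\le1/(100n)$. View each training example as drawn from one of the terms in condition 1. Call $x\in B_K$ *exposed* if some example came from the term $w$ at $x$. The number of exposed points is at most a binomial variable of mean at most $m/100$. Given the noise, the sample and the terms it came from, the labels of unexposed points are independent and uniform.
- Otherwise $w\le\omega/100$. Call $x\in B_K$ *exposed* unless both $P_0(x,0)$ and $P_0(x,1)$ lie in $[w,\omega]$. Points are exposed independently, each with probability at most $2w/\omega\le1/50$. On $[w,\omega]^2$, this pair of masses has the same density under both labels. So given $P_0$, the labels of unexposed points are independent and uniform.

In both cases, the labels of unexposed points are conditionally independent of $h$. By a Chernoff bound, at most $m/8$ points are exposed, except with probability $2^{-m/8}$. By Hoeffding's inequality, the number of correctly labeled unexposed points exceeds half their number by at most $m/16$, except with probability $e^{-m/128}$. Since $m\ge1/\Gamma$, we get $\mathsf{acc}(B_K)\le5/8$ except with probability $2\eta$.

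Therefore, in world $0$, we have $T>-1/8+7/8-5/8=1/8$ except with probability $\delta+3\eta$. The advantage is at least $1-\delta-4\eta$. ∎
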